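# Sparse PCA via Convex Cones: A Sharp Tradeoff Between the Number of Cones and Their Statistical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Yi and Neykov for cone projected power iteration require the principal eigenvector to lie in a convex cone of small statistical dimension. A non-convex signal class fits this framework once it is covered by several convex cones. We determine how far this can go for the $s$-sparse vectors in $\mathbb R^p$. Over covers by at most $(p/s)^r$ closed convex cones, the least possible value of the largest statistical dimension is
$$(2+o(1))\,\frac{(s-r)^2}{r}\,\log\frac{pr}{s^2},$$
provided that $r\to\infty$, $pr/s^2\to\infty$ and $\limsup r/s<1$. The lower bound also holds for bounded $r\ge1$. For the tangent cones, which govern the fast rate, covers by coordinate subspaces are worst-case optimal up to a constant factor.

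We then consider the spiked covariance model with signal strength $\nu\le1$, small $r/s$ and large $pr/s^2$. Below order $\nu^{-2}(s^2/r)\log(pr/s^2)$ samples, the iteration cannot stop near a typical flat sparse signal in any cone of the cover that contains it. Exact maximization over the whole cover fails as well. No computational assumption is used.

***Keywords—*** Principal component analysis; Convex cone; Statistical dimension; Sparsity; Monotone cone.

## 1 Introduction

When the dimension $p$ is comparable to the sample size $n$, ordinary principal component analysis is inconsistent (Johnstone and Lu, 2009). The usual remedy is to assume that the principal eigenvector $\bar x$ is $s$-sparse. At constant signal strength, order $s\log(p/s)$ samples then suffice (Vu and Lei, 2012).

Yi and Neykov (2020) study another assumption, that $\bar x$ lies in a known convex cone $K$. They analyze the maximizer of the empirical variance over $K$, called the idealized estimator, and a projected power iteration. Let $\delta$ denote statistical dimension and $\mathcal T_K(\bar x)$ the tangent cone. In the spiked covariance model with signal strength $\nu\le1$, under their conditions on the start and the sample size, their error bound has order
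$$\Big(\frac{\delta(K)}{n\nu^2}\Big)^{1/4}\wedge\Big(\frac{\delta(\mathcal T_K(\bar x))}{n\nu^2}\Big)^{1/2}.\tag{1}$$

Their motivating example, the set of sparse vectors, is a cone whose convex hull is $\mathbb R^p$, so a single convex cone gains nothing. However, their Algorithm 2 already makes several runs and keeps the one with the largest variance. It is natural to let the cone change between runs. One covers the signal class by $N$ small convex cones and keeps the best answer. We ask how much (1) can be improved in this way.

We answer this for both terms of (1), allowing arbitrary closed convex cones. Write $N=(p/s)^r$.

- In the range given in the abstract, the best achievable bound on $\delta(K)$ is asymptotic to $2r^{-1}(s-r)^2\log(pr/s^2)$.
- For all $p,s,N$, the best achievable worst-case bound on $\delta(\mathcal T_K(\bar x))$ has order $s\vee pN^{-1/s}$.
- For $\nu\le1$, small $r/s$ and large $pr/s^2$, the estimators themselves fail when $n\nu^2$ is below a small multiple of the first quantity.

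In particular, for $1\ll s\ll\sqrt p$, a cover of polynomial size needs $n\nu^2$ of order $s^2\log(p/s^2)$. The quadratic barrier of sparse PCA therefore appears here for geometric reasons, even if optimization over every cone is free.

### 1.1 Related Work

Cone constrained PCA was studied by Deshpande, Montanari and Richard (2014) under Wigner noise, and by Yi and Neykov (2020) for positive semidefinite inputs. Both take the cone as given. We know of no earlier lower bound that ranges over all covers by convex cones.

The usual evidence for an $s^2$ barrier is computational. It includes reductions from planted clique (Berthet and Rigollet, 2013) and lower bounds for particular relaxations (Krauthgamer, Nadler and Vilenchik, 2015; Ma and Wigderson, 2015). Ding, Kunisky, Wein and Bandeira (2019) give a tradeoff between time and samples, with low-degree evidence of its optimality. For $n\gtrsim p$ and $r\ll s$, Novikov (2023) reaches $n\nu^2\asymp(s^2/r)\log(2+pr/s^2)$ in time $np^{O(r)}$. Our geometric tradeoff has the same form, including the argument of the logarithm.

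The closest geometric result is that of Oymak et al. (2015), who prove a quadratic barrier for combinations of norms on sparse low-rank matrices. Our cones are arbitrary, but they live in $\mathbb R^p$. The ambient space matters: after lifting to matrices, a convex program with no known efficient solver attains the optimal rate (McRae, Romberg and Davenport, 2021).

Several ingredients are borrowed. The cones in our covers are of the kind used to analyze the Lasso (Bickel, Ritov and Tsybakov, 2009). Lemma A.1 is a sparse version of Chang's inequality, proved by entropy as in Impagliazzo, Moore and Russell (2014). Our coupling combines Maurey's averaging with the exponential race, a sampling device used for example by Li and El Gamal (2018). Theorem 4.1 extracts a spread family as in Alweiss et al. (2021), and uses it through a planted model in the spirit of Mossel et al. (2022).

### 1.2 Organization

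Section 2 fixes the setting. Section 3 treats the dimension of the cones, and Section 4 that of their tangent cones. Section 5 gives the statistical consequences and two examples. Section 6 discusses the scope of the results. Proofs are in the appendices.

## 2 Notation and Preliminary

### 2.1 Problem Formulation

From now on, cones are closed and convex. A *cover* of a set is a finite family of cones, chosen before seeing the data, whose union contains the set. Let $\Sigma_s\subset\mathbb R^p$ be the set of vectors with at most $s$ nonzero entries.

Let $A$ be positive semidefinite. The idealized estimator on $K$ maximizes $v^\top Av$ over $K\cap\mathbb S^{p-1}$. The *pooled estimator* of a cover maximizes it over all unit vectors in the union. The loss is $d(v,\bar x)=\|v-\bar x\|\wedge\|v+\bar x\|$.

Let $\Pi_K$ be the Euclidean projection. We call $v$ a *$\Delta$-stationary point* of $K$ if, for some $v'\in K\cap\mathbb S^{p-1}$,
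$$v=\frac{\Pi_KAv'}{\|\Pi_KAv'\|}\quad\text{and}\quad\|v-v'\|\le\Delta .$$
The cone projected power iteration with tolerance $\Delta$, started anywhere in $K\cap\mathbb S^{p-1}$, can only output such points. An idealized estimator with $\rho=v^\top Av>0$ is $0$-stationary. Indeed, first-order optimality puts $Av-\rho v$ in the polar cone, and this vector is orthogonal to $v$. Moreau's decomposition then gives $\Pi_KAv=\rho v$.

### 2.2 Notation

Let $g$ be a standard Gaussian vector. Put $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ and $\delta(K)=\mathbb E\|\Pi_Kg\|^2$. For $K\neq\{0\}$, Amelunxen et al. (2014, Proposition 10.2) give
$$\sqrt{\delta(K)}-1\le w(K\cap\mathbb S^{p-1})\le\mathbb E\|\Pi_Kg\|\le\sqrt{\delta(K)}.\tag{2}$$
The tangent cone $\mathcal T_K(x)$ is the closure of $\{t(v-x):t\ge0,\ v\in K\}$.

The indicator vector of $S\subset[p]$ is $1_S$. The *density* of a family $\mathcal A$ of $s$-subsets of $[p]$ is $|\mathcal A|/\binom ps$. Throughout,
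$$\Lambda=\log\frac{pr}{s^2},\qquad D=\frac{s^2}{r}\Lambda .$$
Note that $\Lambda\le\log(p/s)$ when $r\le s$. The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ refer to universal constants.

### 2.3 The Spiked Covariance Model

In the statistical results, $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,\bar A)$ rows, where $\bar A=I+\nu\bar x\bar x^\top$, $\|\bar x\|=1$ and $0<\nu\le1$. We set $A=X^\top X/n$.

## 3 The Statistical Dimension of a Cover

### 3.1 Lower Bound

Our main inequality concerns a single cone.

**Theorem 3.1** (Cones Containing Many Sparse Vectors). Let $1\le r<s$ and $\Lambda\ge1$. If the family of $s$-sets $S$ with $1_S\in K$ has density at least $(s/p)^r$, then
$$\sqrt{\delta(K)}\ \ge\ \frac{(s-r)\sqrt{2\Lambda}-Cs}{\sqrt r}.$$
In particular, every cover of the vectors $1_S$, $|S|=s$, by at most $(p/s)^r$ cones has a member satisfying this bound.

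The idea is that a family of this density can fix only about $r$ coordinates. An average of somewhat more than $s/r$ independent members therefore has squared norm at most about $r$. We couple these members to one Gaussian vector $g$ so that each has inner product about $(s-r)\sqrt{2\Lambda}$ with $g$. Their average keeps this inner product, and it lies in $K$ by convexity.

### 3.2 Upper Bound

Let $\sigma\in\{0,\pm1\}^p$ have support $U\ne\emptyset$. For $R>0$ define
$$K(\sigma,R)=\{x:\ \|x_{U^c}\|_1\le R\,\langle\sigma,x\rangle/\|\sigma\|\}.$$

**Theorem 3.2** (An Explicit Cover). Let $r$ be an integer with $1\le r<s$ and $\Lambda\ge1$. Then $\Sigma_s$ has a cover by at most
$$2^r\binom pr\ \wedge\ 22p^3\big(22\sqrt\Lambda\,p/s\big)^r$$
cones of the form $K(\sigma,R)$, each satisfying
$$\sqrt{\delta(K)}\ \le\ \frac{(s-r)\sqrt{2\Lambda}+7s}{\sqrt r}.$$

The two theorems determine the leading constant.

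**Corollary 3.1** (Sharp Tradeoff). Suppose $r\to\infty$, $pr/s^2\to\infty$ and $\limsup r/s<1$. Over covers $\{K_i\}$ of $\Sigma_s$ by at most $(p/s)^r$ cones,
$$\inf_{\{K_i\}}\max_i\delta(K_i)=(2+o(1))\frac{(s-r)^2}{r}\log\frac{pr}{s^2}.$$

## 4 The Tangent Cones of a Cover

The second term of (1) decays faster in $n$, but reducing it takes many more cones.

**Theorem 4.1** (Optimality of Coordinate Subspaces). Let $1\le s\le p$. For every cover of $\Sigma_s$ by $N$ cones, there is a unit vector $\bar x\in\Sigma_s$ such that every member $K$ containing $\bar x$ satisfies
$$\delta(\mathcal T_K(\bar x))\ \ge\ s\vee\frac{pN^{-1/s}}{142}.$$
Conversely, for every integer $N\ge1$, at most $N$ coordinate subspaces of dimension at most $s+6pN^{-1/s}$ cover $\Sigma_s$.

A subspace is its own tangent cone, so the bounds match up to a constant. With $N\le e^s$ cones, the worst-case value of the second term in (1) still has the unconstrained order $\sqrt{p/(n\nu^2)}$.

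## 5 Statistical Guarantees for Covers

### 5.1 Lower Bound

The preceding results limit the bound (1). The next one limits the estimators themselves.

**Theorem 5.1** (Error of Every Stationary Point). There are universal $c,C>0$ such that the following holds in the model of Section 2.3. Let $1\le r\le cs$ and $\Lambda\ge C$. Fix a cover of the vectors $1_S$, $|S|=s$, by at most $(p/s)^r$ cones. Let $\bar x=1_S/\sqrt s$ with $S$ uniformly random. For each $n$, with probability at least $1-C(s/p)^r$:

(a) If $\Delta\le c(1\wedge\sqrt{D/n})$, then every $\Delta$-stationary point $v$ of every member containing $\bar x$ satisfies
$$d(v,\bar x)\ \ge\ c\Big(1\wedge\sqrt{\frac{D}{n\nu^2}}\Big).$$

(b) If $n\nu^2\le cD$, then every pooled estimator $\hat v$ satisfies $d(\hat v,\bar x)\ge c$.

Part (a) applies even if one is told which cones contain $\bar x$ and starts the iteration at $\bar x$. The sample size in part (b) has the right order.

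**Proposition 5.1** (Matching Sample Size). Let $2\le r<s$ and $\Lambda\ge4$. There is a cover of $\Sigma_s$ by at most $(p/s)^r$ cones whose pooled estimator satisfies $\mathbb E\,d(\hat v,\bar x)^2\lesssim\sqrt{D/(n\nu^2)}$ for every unit $\bar x\in\Sigma_s$.

### 5.2 Examples

#### 5.2.1 Non-Negative Orthant

Yi and Neykov observe that the orthant is too large to be a useful constraint. For sparse non-negative signals one could replace it by smaller cones. Theorems 3.1 and 5.1 use only non-negative vectors, so Corollary 3.1 holds unchanged for this class. Knowing the signs does not improve the leading constant.

#### 5.2.2 Monotone Cone

Let $M_s$ be the set of nondecreasing vectors with at most $s$ jumps. For bounded $s$, the upper bound of Yi and Neykov involves $\log p$, while their lower bound involves $\log\log p$. The class $M_s$ obeys our tradeoff with $\log p$ in place of $p$.

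**Proposition 5.2** (Monotone Signals with Few Jumps). Put $q=\lfloor\log_2p\rfloor$ and $D_q=(s^2/r)\log(qr/s^2)$. Let $r$ be an integer with $1\le r\le s/2$ and $qr/s^2\ge C$.

(a) Every cover of $M_s$ by at most $(q/s)^r$ cones has a member with $\delta(K)\gtrsim D_q$.

(b) There is a cover of $M_s$ by $\binom{2q}r\le(q/s)^{2r}$ cones with $\delta(K)\lesssim D_q$. Its pooled estimator satisfies $\mathbb E\,d(\hat v,\bar x)^2\lesssim\sqrt{D_q/(n\nu^2)}$ for every unit $\bar x\in M_s$.

For fixed $s\ge2$, taking $r=1$ shows that $2q$ cones give consistency as soon as $n\nu^2\gg\log\log p$. The same iterated logarithm is known in isotonic regression (Gao, Han and Zhang, 2020).

## 6 Discussions

The lower bounds concern covers that contain the signal exactly, which is the hypothesis behind (1). Approximate containment is a different problem. For $0<\epsilon\le 1$, the single cone $K(e_1,\sqrt s/\epsilon)$ contains $x+\epsilon e_1$ for every unit $x\in\Sigma_s$ with $x_1\ge0$. By (5) below, its statistical dimension is $O(s\epsilon^{-2}\log p)$.

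Two questions remain. For bounded $r$, we have not determined the leading constant of the covering problem. Also, Propositions 5.1 and 5.2 concern exact maximization. We have not shown that the iteration, run from computable starting points, attains the same sample sizes.

## Appendix A. Preliminary Results

### A.1 Useful Tools

Moreau's decomposition gives $\langle y,u\rangle\le\langle\Pi_Ky,u\rangle$ for $u\in K$, with equality at $u=\Pi_Ky$. Hence any random $v\in K$, however it is coupled to $g$, satisfies
$$\mathbb E\langle g,v\rangle\le\sqrt{\delta(K)\,\mathbb E\|v\|^2}.\tag{3}$$

We also use Gaussian concentration for Lipschitz functions and the following facts. Here $G$ is a standard Gaussian matrix with $n$ rows, and $T$ is bounded.

- **Sudakov–Fernique.** If $a\|x\|\le\|Fx\|\le b\|x\|$ for all $x$, then $a\,w(T)\le w(FT)\le b\,w(T)$.
- **Gordon (1985).** If $T\subset\mathbb S^{p-1}$, then $\mathbb E\min_{\|y\|=1}\sup_{u\in T}y^\top Gu\ge w(T)-\sqrt n$.
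- **Matrix deviation (Liaw et al., 2017).** For $t\ge1$, with probability at least $1-2e^{-t^2}$,
$$\sup_{a\in T}\big|\|Ga\|-\sqrt n\|a\|\big|\le C\Big(w(T)+t\sup_{a\in T}\|a\|\Big).$$
- **I-MMSE (Guo, Shamai and Verdú, 2005).** Let $Z$ be bounded and independent of $g$. Then $f(\gamma)=\mathbb E\|\mathbb E[Z\mid\sqrt\gamma Z+g]\|^2$ is nondecreasing. The relative entropy of $\sqrt\gamma Z+g$ with respect to $g$ equals $\frac12\int_0^\gamma f$.

### A.2 Barycenters

**Lemma A.1.** Let $B=p/s>e$, and let $\mathcal A$ have density at least $e^{-h}$. The average $\mu$ of $1_S$ over $\mathcal A$ satisfies
$$\|\mu\|^2\le\frac{s^2}p+\frac h{\log B-1}.$$

*Proof.* The numbers $y_i=B\mu_i$ lie in $[0,B]$ and have mean one. By Maclaurin's inequality, the average of $\prod_{i\in S}y_i$ over all $s$-sets is at most one. Its average over $\mathcal A$ is thus at most $e^h$, and Jensen's inequality gives $\sum_i\mu_i\log y_i\le h$. Equivalently, $\sum_i\phi(y_i)\le Bh$, where $\phi(y)=y\log y-y+1$.

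The ratio
$$\frac{\phi(y)}{(y-1)^2}=\int_0^1\frac{1-t}{1+t(y-1)}\,dt$$
decreases in $y$, and at $y=B$ it is at least $(\log B-1)/B$. Therefore $\sum_i(y_i-1)^2\le B^2h/(\log B-1)$. The claim follows from $B^2\|\mu\|^2=p+\sum_i(y_i-1)^2$. ∎

## Appendix B. Proof of Theorem 3.1

**Lemma B.1** (Simultaneous Coupling). Let $\mathcal A$ have density at least $e^{-h}$. Let $m\ge2$ be an integer with $L=\log(p/(sm))>0$. One can couple $g$ with sets $S_1,\dots,S_m$, independent of each other and uniform on $\mathcal A$, so that for each $l$,
$$\mathbb E\langle g,1_{S_l}\rangle\ge\sqrt{2L}\Big(s-\frac{h+2s}L\Big)-Cs .$$

*Proof.* **1. Construct the sets.** Let $(I_1,\dots,I_s)$ list a uniform member of $\mathcal A$ in uniformly random order. Take independent standard exponential variables $\xi_{lji}$ for $l\in[m]$, $j\in[s]$, $i\in[p]$.

For each $l$, choose $I_{l1},\dots,I_{ls}$ successively. Let $\pi_{lj}$ be the conditional law of $I_j$ given that its predecessors equal $I_{l1},\dots,I_{l,j-1}$, and put
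$$I_{lj}=\arg\min_i\ \xi_{lji}/\pi_{lj}(i).$$
Given the earlier choices, the competing variables are independent exponentials whose rates sum to one. So $I_{lj}$ has law $\pi_{lj}$, and the minimum is a standard exponential independent of $I_{lj}$. Thus $S_l=\{I_{l1},\dots,I_{ls}\}$ is uniform on $\mathcal A$. Different values of $l$ use disjoint variables, so the sets are independent.

**2. Construct the Gaussian vector.** With $\Phi$ the normal distribution function, set
$$g_i=\Phi^{-1}\Big(\exp\big(-sm\min_{l,j}\xi_{lji}\big)\Big).$$
These are independent standard normal variables.

**3. Bound one selected coordinate.** For $t>0$, let $\psi(t)$ be the mean of the law with distribution function $\Phi^t$. It is finite and increasing. For integer $t$ it is the expected maximum of $t$ standard normals, which is $\sqrt{2\log t}+o(1)$. Hence $\psi(t)\ge\sqrt{2\log_+t}-C$ for all $t\ge1/2$.

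Fix $l,j$ and condition on $I_{l1},\dots,I_{lj}$. Write $i=I_{lj}$ and $P_j=\pi_{lj}(i)$. Then $\xi_{lji}$ is exponential with rate $1/P_j$. The $s(m-1)$ variables $\xi_{l'j'i}$ with $l'\ne l$ remain independent standard exponentials. The minimum $\zeta$ of these variables and $\xi_{lji}$ therefore has rate $\rho=1/P_j+s(m-1)$.

We have $g_i\ge\Phi^{-1}(e^{-sm\zeta})$, and the right side has distribution function $\Phi^{\rho/(sm)}$. Since $\rho/(sm)\ge\frac12\vee\frac1{smP_j}$, the conditional mean of $g_i$ is at least
$$\sqrt{2(L-\log(pP_j))_+}-C\ \ge\ \sqrt{2L}\Big(1-\frac{\log_+(pP_j)}L\Big)-C.\tag{4}$$

**4. Sum over $j$.** We have $\prod_jP_j=1/(s!|\mathcal A|)$ and $s!\binom ps\ge(p/e)^s$. Hence $\sum_j\log(pP_j)\le h+s$. Each step has at most $p$ outcomes, so $\mathbb P(pP_j<e^{-u})\le e^{-u}$. The negative part of $\log(pP_j)$ thus has mean at most one, and $\sum_j\mathbb E\log_+(pP_j)\le h+2s$. Summing (4) completes the proof. ∎

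*Proof of Theorem 3.1.* We may assume that $\Lambda$ exceeds any given universal constant, since otherwise the bound is negative for large $C$. Let $\mathcal A=\{S:1_S\in K\}$, $h=r\log(p/s)$ and $m=\lceil\sqrt\Lambda\,s/r\rceil$. Then
$$L\ge\Lambda-\log(2\sqrt\Lambda),\qquad h=rL+r\log m\le rL+s\big(1+\log(2\sqrt\Lambda)\big).$$
Take the coupling of Lemma B.1 and put $v=m^{-1}\sum_l1_{S_l}\in K$. The lemma gives
$$\mathbb E\langle g,v\rangle\ge(s-r)\sqrt{2L}-Cs\ge(s-r)\sqrt{2\Lambda}-C's .$$
Independence of the sets and Lemma A.1 give
$$\mathbb E\|v\|^2\le\|\mu\|^2+\frac sm\le re^{-\Lambda}+\frac{r\Lambda}{\Lambda-1}+\frac r{\sqrt\Lambda}\le r\Big(1+\frac C{\sqrt\Lambda}\Big).$$
Insert both bounds in (3). The factor $1+C/\sqrt\Lambda$ changes the result by $O(s/\sqrt r)$. The statement about covers follows by pigeonhole. ∎

## Appendix C. Proof of Theorem 3.2 and Corollary 3.1

### C.1 Proof of Theorem 3.2

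**1. Bound one cone.** For $\tau\ge0$ and any vector $x$,
$$\langle g,x\rangle\le\tau\|x\|_1+\|(|g|-\tau)_+\|\,\|x\|,\qquad\mathbb E\|(|g|-\tau)_+\|^2\le pe^{-\tau^2/2}.\tag{5}$$
A unit vector in $K(\sigma,R)$ has $\|x_{U^c}\|_1\le R$. Apply (5) to $x_{U^c}$ with $\tau=\sqrt{2\Lambda}$, and bound the remaining part by $\|g_U\|$. For $|U|\le r$ this gives
$$\sqrt{\delta(K(\sigma,R))}\le R\sqrt{2\Lambda}+2s/\sqrt r.\tag{6}$$

**2. First cover.** Take $R=(s-r)/\sqrt r$ and all $2^r\binom pr$ vectors $\sigma$ with $|U|=r$. Any $x\in\Sigma_s$ lies in the cone given by the positions and signs of its $r$ largest magnitudes. If $r\ge s/\sqrt\Lambda$, the number of cones is at most $(2e\sqrt\Lambda\,p/s)^r$, and we are done.

**3. Second cover.** Suppose $r<s/\sqrt\Lambda$. For $j\in[s]$ put
$$\ell_j=\log(22p/j),\qquad u_j=j\wedge\lceil r\ell_s/\ell_j\rceil\le r,\qquad R=\sum_{j\le s}u_j^{-1/2}.$$
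For each $j$, split $[p]$ into $\lfloor j/u_j\rfloor$ groups of size at most $4pu_j/j$. Use every $\sigma$ supported on exactly $u_j$ coordinates of one group. This gives at most $s(8ep/j)^{u_j}\le22ps(22p/s)^r$ cones for each $j$, which is within the claimed total.

Let $x\in\Sigma_s$ have ordered magnitudes $a_1\ge\dots\ge a_s$. By the definition of $R$, some $j$ satisfies $R\sqrt{u_j}\,a_j\ge\|x\|_1$. Among the $j$ largest coordinates, some $u_j$ lie in one group. Their signs define a vector $\sigma$ with $x\in K(\sigma,R)$.

It remains to bound $R$. For each $j$, either $u_j=j\le r$ or $u_j\ge r\ell_s/\ell_j$. Also $\sqrt{\ell_j/\ell_s}\le1+\log(s/j)/(2\Lambda)$ and $\sum_j\log(s/j)\le s$. Thus
$$R\le2\sqrt r+\frac{s+s/(2\Lambda)}{\sqrt r}\le\frac{s-r+3.5\,s/\sqrt\Lambda}{\sqrt r}.$$
Now apply (6), and keep the smaller of the two covers. ∎

### C.2 Proof of Corollary 3.1

The lower bound is Theorem 3.1. For the upper bound, fix $\theta\in(0,1)$ and apply Theorem 3.2 with $\lfloor\theta r\rfloor$. We have $p\le r(p/s)^2$ and $\log(p/s)\ge\Lambda\to\infty$. So the logarithm of the number of cones is at most $(\theta+o(1))\,r\log(p/s)$. Let $\theta\uparrow1$. ∎

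## Appendix D. Proof of Theorem 4.1

**1. Choose generic signals.** For each $s$-set $S$, choose a nonzero $x_S\in\mathbb R^S$ so close to $1_S$ that every member containing $x_S$ also contains $1_S$. This is possible because the cones are closed. We also choose $x_S$ outside the boundaries, in $\mathbb R^S$, of the convex sets $K_i\cap\mathbb R^S$, which are null sets. Then $x_S\in K_i$ implies
$$\mathcal T_{K_i}(x_S)\supset K_i+\mathbb R^S.\tag{7}$$
In particular, these tangent cones have $\delta\ge s$.

Assign $S$ to a member that contains $x_S$ and has the smallest $\delta(\mathcal T_{K_i}(x_S))$. Some member $K$ receives a family $\mathcal A$ with $|\mathcal A|\ge(p/s)^s/N$. It suffices to prove the bound for $\mathcal T_K(x_S)$ at one $S\in\mathcal A$, since scaling $x_S$ does not change the tangent cone.

**2. Extract a spread family.** For $|Q|<s$, let $\mathcal A_Q=\{S\setminus Q:Q\subset S\in\mathcal A\}$. Choose $Q$ to maximize $\ell\,|\mathcal A_Q|^{1/\ell}$, where $\ell=s-|Q|$, and call the maximum $\Psi$. The choice $Q=\emptyset$ shows that $\Psi\ge pN^{-1/s}$.

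Let $V$ be uniform on $\mathcal A_Q$ and put $\kappa=\Psi/(e\ell)$. For $|J|=j<\ell$, maximality gives
$$\mathbb P(J\subset V)\le\Big(\frac\Psi{\ell-j}\Big)^{\ell-j}\Big(\frac\ell\Psi\Big)^\ell\le\kappa^{-j}.$$
The last bound also holds for $j=\ell$, because $|\mathcal A_Q|=(e\kappa)^\ell$.

Fix $S\in\mathcal A$ containing $Q$, and let $T=\mathcal T_K(x_S)$. By (7), $Z=1_V$ lies in $T$.

**3. Bound $\delta(T)$.** If $\kappa<26$, then $\delta(T)\ge s\ge\Psi/(26e)$. Suppose $\kappa\ge26$. For an independent copy $Z'$, expanding over subsets of $V$ gives
$$\mathbb Ee^{2\langle Z,Z'\rangle}\le\big(1+(e^2-1)/\kappa\big)^\ell.$$
The left side is the second moment of the likelihood ratio of $\sqrt2Z+g$ to $g$, so its logarithm bounds the relative entropy. The I-MMSE formula yields
$$f(1)\le\int_0^2f\le13\ell/\kappa\le\ell/2 .$$
Let $Y=Z+g$ and $v=\mathbb E[Z\mid Y]\in T$. Then $\mathbb E\|v\|^2=f(1)$ and
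$$\mathbb E\langle g,v\rangle=\mathbb E\langle Y,Z\rangle-\mathbb E\langle Z,v\rangle=\ell-f(1).$$
By (3), $\delta(T)\ge\ell\kappa/52\ge\Psi/142$.

**4. Construct the subspaces.** If $N^{1/s}<e$, use $\mathbb R^p$. Otherwise split $[p]$ into $t=\lfloor sN^{1/s}/e\rfloor\ge s$ groups, possibly empty, of size at most $\lceil p/t\rceil$. The unions of $s$ groups give $\binom ts\le N$ coordinate subspaces covering $\Sigma_s$. Each has dimension at most $s+2epN^{-1/s}$. ∎

## Appendix E. Proof of Theorem 5.1

Let $\epsilon>0$ be a small universal constant. For a cone $K$, write $W=\sqrt{\delta(K)}$. For a unit vector $x$, not necessarily in $K$, define
$$H_\pm(x)=\{z\perp x:\ \|z\|\le\epsilon,\ \pm x+z\in K\}.$$
Call $K$ *thin at $x$* if each of these two sets is empty or has Gaussian width at most $2\epsilon W$. We first show that every cone is thin at most flat sparse vectors. We then show that thinness keeps stationary points away from the signal.

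**Lemma E.1.** Suppose $\Lambda\ge2$ and $5r\le\epsilon^2s$, and put $h=2r\log(p/s)$. For any $K$, the sets $S$ such that $K$ is not thin at $x_S=1_S/\sqrt s$ have density at most $2e^{-h}$.

*Proof.* Fix a sign $\eta$. Suppose the family $\mathcal A$ of sets with $w(H_\eta(x_S))>2\epsilon W$ has density at least $e^{-h}$. By Lemma A.1, the average of $x_S$ over $\mathcal A$ has squared norm at most $5r/s\le\epsilon^2$.

Let $z_S$ maximize $\langle g,z\rangle$ over $H_\eta(x_S)$, and let $v$ be the average of $\eta x_S+z_S$ over $\mathcal A$. Then $v\in K$, $\|v\|\le2\epsilon$ and $\mathbb E\langle g,v\rangle>2\epsilon W$. This contradicts (3). ∎

**Lemma E.2.** Suppose $K$ is thin at $\bar x$ and $t=\epsilon W\ge1$. With probability at least $1-Ce^{-t^2/2}$:

(i) If $\Delta\le\frac\epsilon4(1\wedge W/\sqrt n)$, every $\Delta$-stationary point $v$ satisfies $d(v,\bar x)\ge\frac\epsilon4\wedge\frac W{4\nu\sqrt n}$.

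(ii) If $\bar x\in K$, then $\max_{v\in K\cap\mathbb S^{p-1}}\|Xv\|\ge\sqrt n+W/10$.

*Proof.* The constants in $O(\cdot)$ below do not depend on $\epsilon$.

**1. Define the good event.** Let $P=I-\bar x\bar x^\top$. The vector $X\bar x$ is independent of $XP$, and multiplying $X$ on the left by an orthogonal matrix preserves $A$. We may therefore take
$$X=b\,e_1\bar x^\top+GP,$$
where $G$ is standard Gaussian and $b/\sqrt{1+\nu}\sim\chi_n$ is independent of $G$. Let $g$ be the first row of $G$, and let $G'$ consist of the other rows.

Put $H=H_+(\bar x)\cup H_-(\bar x)\cup\{0\}$. Thinness and concentration give $w(H)=O(t)$. By concentration, (2) and Gordon's inequality, the following hold with the stated probability:
$$b=\sqrt{(1+\nu)n}+O(t),\qquad\|G\bar x\|\le\sqrt n+O(t),\qquad\sup_{z\in H\cup\{\bar x\}}|\langle g,z\rangle|=O(t),$$
$$\|\Pi_K(\pm g)\|=W+O(t),\qquad\min_{\|y\|=1}\|\Pi_KG^\top y\|\ge W-\sqrt n-O(t).$$
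Let $u_\pm$ be the unit vector along $\Pi_K(\pm g)$. Then $\langle Pg,u_\pm\rangle=\pm W+O(t)$.

Given $g$, the set $T=H+H+\{0,Pu_+,Pu_-\}$ has width $O(t)$ and radius at most $2$. By matrix deviation, we may add the event
$$\|G'a\|=\sqrt n\|a\|+O(t)\quad\text{for all }a\in T.\tag{8}$$

**2. Show that a nearby stationary point forces $W\le7\sqrt n$.** Let $v$ be $\Delta$-stationary with predecessor $v'$, and suppose $d(v,\bar x)<\epsilon/4$. For some sign $\eta$, both vectors are within $\epsilon/2$ of $\eta\bar x$. Each therefore has the form $\alpha(\eta\bar x+z)$ with $z\in H$ and $1-\epsilon\le\alpha\le1$.

Put $y=Xv'/\|Xv'\|$. Since $v$ is the direction of $\Pi_KX^\top y$,
$$\|\Pi_KX^\top y\|=\langle Xv,y\rangle\le\|Xv\|\le2\sqrt n+O(t).$$
Also $\|X^\top y-G^\top y\|\le b+\|G\bar x\|\le3\sqrt n+O(t)$. Projection is $1$-Lipschitz, so $W\le6\sqrt n+O(\epsilon W)$. For small $\epsilon$ we get $W\le7\sqrt n$, and hence $t\le7\epsilon\sqrt n$.

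**3. Test stationarity in the direction $u=u_\eta$.** The first row of $X$ is $b\bar x+Pg$. Its inner products with $v$, $v'$ and $u$ are, up to $O(t)$,
$$b\langle\bar x,v\rangle,\qquad b\langle\bar x,v'\rangle,\qquad b\langle\bar x,u\rangle+\eta W .$$
For the other rows, polarizing (8) gives
$$\langle G'Pa,G'Pv'\rangle=n\langle Pa,Pv'\rangle+O(t\sqrt n),\qquad a\in\{u,v\}.$$
Since $\eta b\langle\bar x,v'\rangle\ge\sqrt n/2$, we obtain
$$v^\top Av'=v^\top\bar Av'+O(t/\sqrt n),\qquad u^\top Av'\ge u^\top\bar Av'+\frac W{2\sqrt n}-O(t/\sqrt n).$$
Moreau's decomposition gives $u^\top Av'\le u^\top\Pi_KAv'=(v^\top Av')(u^\top v)$. Therefore
$$\frac W{2\sqrt n}-O\Big(\frac{\epsilon W}{\sqrt n}\Big)\le-u^\top(I-vv^\top)\bar Av'\le\Delta+\nu\,d(v,\bar x).$$
For small $\epsilon$ this proves (i).

**4. Prove (ii).** Let $v$ be the unit vector along $2\bar x+u_+\in K$. Then $a=\langle\bar x,v\rangle\ge1/3$ and $\langle Pg,v\rangle\ge W/3-O(t)$. Since $a^2+\|Pv\|^2=1$, Cauchy–Schwarz and (8) give
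$$\|Xv\|\ge a\big(ba+\langle Pg,v\rangle\big)+\|Pv\|\,\|G'Pv\|\ge\sqrt n+W/9-O(\epsilon W).$$
For small $\epsilon$ this proves (ii). ∎

*Proof of Theorem 5.1.* Fix $\epsilon$ as in Lemma E.2. We will choose a small universal $\theta\le1/2$, and then $c$ small in terms of $\epsilon$ and $\theta$. Let the cover be $K_1,\dots,K_N$, and put $W_i=\sqrt{\delta(K_i)}$ and $h=2r\log(p/s)$. Since $\log(p/s)=\Lambda+\log(s/r)\le\Lambda s/r$, we have
$$Ne^{-h}\le(s/p)^r,\qquad1\le h\le(2r/s)D\le\epsilon^2\theta^2D/2 .$$

Outside an event of probability $3Ne^{-h}$ for $S$, two properties hold. Every member is thin at $\bar x$, by Lemma E.1. Every member containing $\bar x$ contains a family of indicators of density at least $e^{-h}$, by a union bound over the members that do not. Theorem 3.1, applied with $2r$, then gives $W_i\ge\sqrt D/2$ for every member containing $\bar x$.

Fix such an $S$. Call $K_i$ *wide* if $W_i\ge\theta\sqrt D$. With probability at least $1-CNe^{-h}$, Lemma E.2 holds for all wide members simultaneously. This proves (a).

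For (b), apply matrix deviation to $\bar A^{1/2}(K_i\cap\mathbb S^{p-1})$ for each member that is not wide. This set has width at most $\sqrt2\,W_i$. With probability at least $1-2Ne^{-h}$, every unit vector $v$ in such a member satisfies
$$\|Xv\|\le\sqrt{(1+\nu)n}+C(\theta\sqrt D+\sqrt h)\le\sqrt n+C'\theta\sqrt D,$$
where we used $n\nu^2\le cD\le\theta^2D$. Choose $\theta<1/(20C')$.

By Lemma E.2(ii), a member containing $\bar x$ attains the value $\sqrt n+\sqrt D/20$. So $\hat v$ lies in a wide member, where it is $0$-stationary. That member has $W_i\ge\nu\sqrt n$, and Lemma E.2(i) gives $d(\hat v,\bar x)\ge\epsilon/4$. ∎

## Appendix F. Proof of Propositions 5.1 and 5.2

Suppose $\hat v$ maximizes $v^\top Av$ over a set $T\subset\mathbb S^{p-1}$ that contains $\bar x$. As in Yi and Neykov (2020, Theorem 3.1),
$$\frac\nu2d(\hat v,\bar x)^2\le\nu\big(1-\langle\hat v,\bar x\rangle^2\big)\le2\sup_{v\in T}|v^\top(A-\bar A)v|.$$
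Put $W=1+w(T)$. By matrix deviation, the supremum has mean $O(W/\sqrt n+W^2/n)$. Since $d^2\le2$ and $\nu\le1$, it follows that
$$\mathbb E\,d(\hat v,\bar x)^2\lesssim W/(\nu\sqrt n).\tag{9}$$

### F.1 Proof of Proposition 5.1

Use the first cover of Appendix C with $r'=\lfloor r/2\rfloor\ge r/4$. Since $pr'/s^2\ge e^2$, its size is at most $(2ep/r')^{r'}\le(p/s)^{2r'}\le(p/s)^r$. Its unit vectors have $\ell_1$ norm at most $s/\sqrt{r'}$. So (5) gives $W\lesssim\sqrt D$, and (9) applies. ∎

### F.2 Proof of Proposition 5.2

**(a)** Let the columns of $F\in\mathbb R^{p\times q}$ be the normalized indicators of the last $1,2,4,\dots,2^{q-1}$ coordinates. Their Gram matrix is the Toeplitz matrix $(2^{-|i-j|/2})$. Its eigenvalues lie in the range $[3-2\sqrt2,\,3+2\sqrt2]$ of its symbol.

For every $s$-set $S\subset[q]$ we have $F1_S\in M_s$. By Theorem 3.1 in dimension $q$, some preimage $F^{-1}(K_i)$ has statistical dimension $\gtrsim D_q$. Sudakov–Fernique and (2) transfer this bound to $K_i$.

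**(b)** Let $k=\lceil p/2\rceil$. Let $\varphi_i$ be the unit vector along $1_{\{i+1,\dots,p\}}$ for $k\le i<p$, and along $-1_{\{1,\dots,i\}}$ for $i<k$. A nondecreasing vector can be written as
$$x=x_k\mathbf 1+\sum_i\beta_i\varphi_i,$$
where $\beta_i\ge0$ is a fixed multiple of $x_{i+1}-x_i$. Monotonicity gives $\|x_k\mathbf 1\|\le\sqrt2\|x\|$.

Divide the indices into $2q$ groups, according to whether $i\ge k$ and to the dyadic range of the support size of $\varphi_i$. Let $z_j$ be the sum of $\beta_i$ over group $j$. All inner products between the $\varphi_i$ are non-negative, and within a group they are at least $2^{-1/2}$. Hence
$$\|z\|\le2^{1/4}\|x-x_k\mathbf 1\|\le3\|x\|.$$

For each $r$-set $U\subset[2q]$, take the cone of nondecreasing $x$ with $\|z\|_1\le(s/r)\sum_{j\in U}z_j$. These cones cover $M_s$, because $z$ is $s$-sparse there. Their number is at most $(2eq/r)^r\le(q/s)^{2r}$.

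Let $\Gamma_j$ be the maximum of $\langle g,\varphi_i\rangle$ over group $j$, or zero if the group is empty. Doob's maximal inequality gives $\mathbb P(\Gamma_j>\tau)\le e^{-\tau^2/4}$, so $\mathbb E(\Gamma_j-\tau)_+^2\le4e^{-\tau^2/4}$. Every unit vector $x$ in the union satisfies
$$\langle g,x\rangle\le\sqrt{2/p}\,|\langle g,\mathbf 1\rangle|+3\tau s/\sqrt r+3\|(\Gamma-\tau)_+\|.$$
With $\tau^2=4\log(qr/s^2)$, the right side has second moment $O(D_q)$. This bounds each statistical dimension and the width of the union. Now apply (9). ∎
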